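# Sharp Last-Iterate and Multiplier Bounds for ADMM under Minimal Continuity

Claude

*Autonomous unpublished manuscript*

## Abstract

IPDS-ADMM (Yuan, 2025) solves multi-block nonconvex problems whose last block is Lipschitz, has a convex nonsmooth part, and enters the constraint through a surjective matrix. Its penalty grows like $t^p$. The known analysis bounds an average of the KKT residuals and allows the multipliers to grow like $t^{p/2}$. We determine what happens at individual iterates, assuming coercivity and a parameter condition that includes Yuan's rule for surjective matrices.

For semialgebraic data, and more generally for tame data, the residual at iteration $t$ is $O(t^{-p})+o(t^{p-1/2})$ and the multiplier is $O(1)+o(t^{p-1/2})$. The constants depend on the run, but the exponents do not. When the last proximal parameter exceeds one, as in Yuan's rule, these exponents are sharp over three-block semialgebraic problems. Bounded multipliers are then guaranteed exactly when $p\le1/2$, and the best last-iterate exponent is $1/4$. Without tameness, both quantities are $o(t^{p/2})$, and for the same parameters nothing better holds.

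The upper bounds follow from a weighted energy theorem for time-dependent tame descent. The tame lower bounds use the fact that a three-block sweep can spiral forever around its limit.

## 1 Introduction

We study the problem
$$
\min_{x_1,\dots,x_n}\ F(x)\triangleq\sum_{i=1}^n[f_i(x_i)+h_i(x_i)]\quad\text{s.t.}\quad Ax\triangleq\sum_{i=1}^nA_ix_i=b. \tag{1}
$$
Each $f_i$ is smooth. The last nonsmooth term $h_n$ is convex and Lipschitz. The terms $h_1,\dots,h_{n-1}$ are only proper and lower semicontinuous, so they can encode sparsity, rank or orthogonality constraints.

▶ **Nonconvex ADMM.** Classical analyses control the multiplier through a smooth last block (Li & Pong, 2015; Wang et al., 2019; Boţ et al., 2019). Yuan (2025) replaces smoothness by Lipschitz continuity. His method, IPDS-ADMM, uses a penalty $\beta_t\asymp t^p$ and smooths $h_n$ at scale $1/\beta_t$. For $p=1/3$ the average residual is $O(T^{-1/3})$, as for variable smoothing (Böhm & Wright, 2021).

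▶ **Multipliers and Last Iterates.** Yuan (2025, Section 4.5) raises the question of whether the multipliers $z^t$ are bounded, and shows that the rescaled vectors $z^t/\sqrt{\beta_t}$ are. More is known under additional structure. The multipliers are bounded when the last block has an identity matrix and is minimized exactly (Yuan, 2024). Lin et al. (2026) obtain bounded multipliers and $O(\epsilon^{-2})$ complexity for fixed-penalty two-block ADMM under prox-regularity and subtransversality. Given a Kurdyka–Łojasiewicz (KL) exponent, they also obtain last-iterate rates. Si et al. (2026) prove $O(\epsilon^{-2})$ complexity on manifolds under a compatibility condition.

▶ **Tame Descent.** KL arguments give finite length for descent on a fixed tame function (Kurdyka, 1998; Bolte et al., 2010; Attouch et al., 2013) and for tame sweeping processes (Daniilidis & Drusvyatskiy, 2017). For vanishing smoothing, Tao (2026b) and Xu et al. (2026) prove convergence of the primal sequence under KL assumptions and conditions on the schedule. Tao (2026a) shows that it can fail without extra assumptions. Finite length does not settle our questions, because the residual and the multiplier involve the step multiplied by $\beta_t\to\infty$.

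▶ **Existing Challenges.** A nonconvex proximal map can jump. Rare jumps hardly affect an average, but they govern the last iterate. One must therefore find the largest jump that can recur while the objective keeps changing.

▶ **Our Contributions.** All results on IPDS-ADMM use Assumptions 1.1–1.3 and the parameter condition (3). The lower bounds also require $\theta_2>1$.

***(i)*** We prove that bounded proximal descent on a time-dependent tame function satisfies $\sum_t t\|w^{t+1}-w^t\|^2<\infty$ (Theorem 4.4).

***(ii)*** We deduce last-iterate and multiplier bounds for all tame instances (Theorem 4.5). They need no constraint qualification, prox-regularity or KL exponent.

***(iii)*** We show that their exponents are sharp with three blocks, and that the multipliers need not converge for any $p$ (Theorem 5.1).

***(iv)*** We show that without tameness the multipliers can be unbounded for every $p$, and we find their exact worst-case growth (Theorem 5.3).

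**Table 1.** Bounds for IPDS-ADMM at iteration $t$.

| Reference | Data | Multiplier | Residual | Sharpness ($\theta_2>1$) |
|---|---|---|---|---|
| Yuan (2025) | general | $O(t^{p/2})$ | average only | not addressed |
| This work | general | $o(t^{p/2})$ | $o(t^{p/2})$ | exact, $n=2$ |
| This work | tame | $O(1)+o(t^{p-1/2})$ | $O(t^{-p})+o(t^{p-1/2})$ | exponents, $n=3$ |

▶ **Assumptions.**

**Assumption 1.1.** Each $\nabla f_i$ is $L_i$-Lipschitz, and each $h_i$ is proper and lower semicontinuous. The function $f_n$ is Lipschitz, and $h_n$ is convex and $C_h$-Lipschitz.

**Assumption 1.2.** Each $A_i$ is nonzero, and $A_n$ is surjective.

**Assumption 1.3.** $F$ is bounded below, and $F(x)+\|Ax-b\|\to\infty$ as $\|x\|\to\infty$.

We call an instance *tame* if all $f_i$ and $h_i$ are definable in one o-minimal structure on the real field. Semialgebraic instances are tame. Tameness is assumed only where stated.

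▶ **Notations.** The extreme eigenvalues of $A_nA_n^{\mathsf T}$ are $\overline\lambda\ge\underline\lambda>0$, and $\kappa=\overline\lambda/\underline\lambda$. The symbol $\partial$ denotes the limiting subdifferential. Positive constants $c,C$ may change from line to line. They never depend on $t$, but may depend on the instance and the run.

## 2 Motivating Applications

The following models from Yuan (2025) are semialgebraic and satisfy our assumptions.

▶ **Sparse PCA.** Let $f_1(Y)=-\frac12\|DY\|_F^2$ and let $h_1$ be the indicator of $\{Y^{\mathsf T}Y=I\}$. Take $f_2=0$, $h_2(V)=\rho\|V\|_1$, and the constraint $V-Y=0$.

▶ **Robust Sparse Regression.** Let $h_1$ be the indicator of $\{\|v\|_0\le k\}$. Take $f_1=f_2=0$, $h_2(y)=\|y\|_1$, and the constraint $Gv-y=b$. Assumption 1.3 holds if any $k$ columns of $G$ are independent. Here the constraint set is in general not prox-regular.

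## 3 The IPDS-ADMM Algorithm

### 3.1 The Iteration

Let $h_n(x;\mu)=\min_y\{h_n(y)+\|y-x\|^2/(2\mu)\}$ be the Moreau envelope. Fix $p\in(0,1)$, $\xi\in(0,1]$ and $\beta_0,\delta>0$, and put
$$
\beta_t=\beta_0(1+\xi t^p),\qquad \mu_t=1/(\overline\lambda\delta\beta_t),\qquad \mathsf L_i^t=L_i+\beta_t\|A_i\|^2 .
$$
Set $(h_i^t,\vartheta_i)=(h_i,\theta_1)$ for $i<n$, and $(h_n^t,\vartheta_n)=(h_n(\cdot;\mu_t),\theta_2)$. The augmented Lagrangian is
$$
\mathcal L_t(x,z)=\sum_i[f_i(x_i)+h_i^t(x_i)]+\langle z,Ax-b\rangle+\tfrac{\beta_t}2\|Ax-b\|^2 .
$$

**Algorithm 1 (Yuan, 2025).** Given $(x^0,z^0)$, repeat for $t=0,1,\dots$:

**S1)** For $i=1,\dots,n$, compute
$$
g_i^t=\nabla f_i(x_i^t)+A_i^{\mathsf T}\Big[z^t+\beta_t\Big(\sum_{j<i}A_jx_j^{t+1}+\sum_{j\ge i}A_jx_j^t-b\Big)\Big],
$$
$$
x_i^{t+1}\in\arg\min_y\ h_i^t(y)+\langle g_i^t,y-x_i^t\rangle+\tfrac12\vartheta_i\mathsf L_i^t\|y-x_i^t\|^2 .
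$$

**S2)** Set $z^{t+1}=z^t+\sigma\beta_t(Ax^{t+1}-b)$.

As in Yuan (2025), the output $\hat x^t$ is $x^t$ with its last block replaced by the proximal point $x_n^t-\mu_{t-1}\nabla h_n(x_n^t;\mu_{t-1})$. Its residual is
$$
\mathrm{Crit}_t=\|A\hat x^t-b\|+\sum_i\operatorname{dist}\big(0,\nabla f_i(\hat x_i^t)+\partial h_i(\hat x_i^t)+A_i^{\mathsf T}z^t\big). \tag{2}
$$

### 3.2 Choosing the Parameters

Let $q=\|\theta_2I-A_n^{\mathsf T}A_n/\overline\lambda\|$ and $\varsigma=1-|1-\sigma|$. We require
$$
\theta_1>1,\qquad 0<\sigma<2,\qquad \sigma\kappa\Big(q+\frac{\sigma q+\delta}{\varsigma}\Big)^2<\theta_2-\frac12 . \tag{3}
$$
The subproblems then have solutions, because each $f_i+h_i$ is bounded below.

**Remark 3.1.** ***(i)*** Yuan's rule for surjective matrices is $\xi=\delta=\sigma=0.01/\kappa$, $\theta_1=1.01$, $\theta_2=1.5$. It satisfies (3) for every surjective $A_n$, since the left side is at most $0.16$.

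***(ii)*** If $A_n=I$, every $\sigma\in(0,2)$ is allowed once $\delta$ and $|\theta_2-1|$ are small.

***(iii)*** We do not cover Yuan's separate rule for bijective matrices. It permits $\theta_2<(2+\sigma)/4$, and then the limit of the linear recursion (D.1) has an eigenvalue below $-1$.

## 4 Global Convergence and Last-Iterate Bounds

Assumptions 1.1–1.3 and condition (3) are in force for all statements about Algorithm 1. Write
$$
r^t=Ax^t-b,\qquad d_t=\|x^t-x^{t-1}\|+\|r^t\|,\qquad e_t=1/(t\beta_t).
$$
We first reduce both questions to the size of $d_t$. We then prove an abstract energy estimate and apply it to $\mathcal L_t/\beta_t$.

### 4.1 Analysis without Tameness

The next three lemmas adapt arguments of Yuan (2025) and Boţ et al. (2019) to condition (3).

**Lemma 4.1** (Proof in Appendix B.1). *For $t\ge1$,*
$$
\|z^t\|\le C(1+\beta_td_t),\qquad \mathrm{Crit}_t\le C(\beta_td_t+1/\beta_t).
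$$

**Lemma 4.2** (Proof in Appendix B.2, Sufficient Decrease). *There are numbers $0\le R_t\le Cd_t^2$ such that, for large $t$,*
$$
\beta_t^{-1}\mathcal L_t(x^{t+1},z^{t+1})+R_{t+1}+c\,d_{t+1}^2\le\beta_t^{-1}\mathcal L_t(x^t,z^t)+R_t+Ce_t^2 .
$$

**Lemma 4.3** (Proof in Appendix B.3). *The sequence $x^t$ is bounded and $\sum_t\beta_td_t^2<\infty$. Hence $\|z^t\|$ and $\mathrm{Crit}_t$ are $o(t^{p/2})$.*

### 4.2 A Weighted Energy Theorem

Tameness improves the weight $\beta_t$ in Lemma 4.3 to $t$.

**Theorem 4.4** (Proof in Appendix C.1). *Let $(y,s)\mapsto\Phi_s(y)\in\mathbb R\cup\{+\infty\}$ and $s\mapsto e(s)\ge0$, for real $s\ge1$, be definable in one o-minimal structure. Assume $\sum_te(t)<\infty$, and let $c_1,c_2>0$. Suppose that $w^t$ is bounded and that, for all large integers $t$, the value $\Phi_t(w^{t+1})$ is finite and*
$$
\Phi_t(w^{t+1})+c_1\|w^{t+1}-w^t\|^2\le\Phi_t(y)+c_2\|y-w^t\|^2+e(t)^2\quad\text{for all }y. \tag{4}
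$$
*Then*
$$
\sum_t\|w^{t+1}-w^t\|<\infty\qquad\text{and}\qquad\sum_tt\,\|w^{t+1}-w^t\|^2<\infty .
$$

The second conclusion parallels the estimate $\int t\|\dot x\|^2dt<\infty$ for convex gradient flows with a minimizer (Brézis, 1973). Here $\Phi_s$ may be nonconvex and discontinuous, and it need not converge or be monotone in $s$.

### 4.3 Last Iterates and Multipliers

**Theorem 4.5** (Proof in Appendix C.2). *Let the instance be tame and let $p\in(0,1)$. Every run satisfies the following.*

***(a)*** *$\sum_t(d_t+t\,d_t^2)<\infty$, and $x^t$ converges to a feasible point $x^\star$.*

***(b)*** *$\mathrm{Crit}_t=O(t^{-p})+o(t^{p-1/2})$.*

***(c)*** *$\|z^t\|=O(1)+o(t^{p-1/2})$. In particular, the multipliers are bounded if $p\le1/2$.*

***(d)*** *$\frac1T\sum_{t=1}^T\mathrm{Crit}_t=O(T^{-p})+o(T^{p-1})$.*

***(e)*** *If $p\le1/2$ and each $\partial h_i$ has a closed graph, then every cluster point of $z^t$ is a KKT multiplier for $x^\star$.*

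**Remark 4.6.** With $p=1/4$, *every* iterate after the first $O(\epsilon^{-4})$ has residual at most $\epsilon$. With $p=1/2$, some iterate among the first $O(\epsilon^{-2})$ does, the multipliers are bounded, and $\mathrm{Crit}_t\to0$. These are asymptotic bounds for each run. They are not uniform over instances.

## 5 Sharpness

In this section we fix $p,\xi,\beta_0$ and parameters that satisfy (3) for $A_n=I$, with $\theta_2>1$. Yuan's surjective rule is one such choice. All instances below satisfy Assumptions 1.1–1.3 and have $A_n=I$, $f_i=0$ and $L_i=0$.

### 5.1 Tame Problems

**Theorem 5.1** (Proof in Appendix D.2). *For every $\eta>0$ there are a three-block semialgebraic instance in twelve variables and an initial point from which every run satisfies:*

***(a)*** *$\min\{\|z^t\|,\mathrm{Crit}_t\}\ge t^{p-1/2-\eta}$ for infinitely many $t$;*

***(b)*** *$\mathrm{Crit}_t\ge c\,t^{-p}$ for all large $t$;*

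***(c)*** *$x^t\to0$, while a two-dimensional component of $z^t$ has a whole circle of cluster points.*

Combining Theorems 4.5 and 5.1 gives the following.

**Corollary 5.2.** *Consider all runs on three-block semialgebraic instances that satisfy Assumptions 1.1–1.3 and have $A_3=I$. The multipliers are bounded in every such run if and only if $p\le1/2$. Moreover,*
$$
\sup\{\alpha\in\mathbb R:\ \mathrm{Crit}_t=O(t^{-\alpha})\text{ in every such run}\}=\min\{p,\tfrac12-p\}.
$$
*This exponent is largest at $p=1/4$, and equals $1/6$ at $p=1/3$.*

The example works as follows. A convergent analytic gradient trajectory has a limiting secant direction (Kurdyka et al., 2000). A three-block sweep, however, acts as a nonsymmetric preconditioner. In our instance it divides the gradient by a non-real complex number, so the iterates spiral. On every turn, a nonconvex proximal step switches between two sheets of its domain, and the multiplier amplifies the switch by $\beta_t$.

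### 5.2 General Problems

**Theorem 5.3** (Proof in Appendix D.3). *For every positive sequence $\epsilon_t\to0$ there are a two-block instance and an initial point whose unique run satisfies*
$$
\min\{\|z^t\|,\mathrm{Crit}_t\}\ge\epsilon_t\sqrt{\beta_t}\quad\text{for infinitely many }t .
$$

Thus Lemma 4.3 cannot be improved, and tameness cannot be dropped from Theorem 4.5 for any $p$.

## 6 Conclusions

Under our assumptions, IPDS-ADMM has bounded multipliers and a vanishing last-iterate residual on tame problems whenever $p\le1/2$. For $\theta_2>1$, this threshold and the last-iterate exponent are sharp, and both conclusions fail without tameness. Our tame lower bound uses three blocks. We do not know whether tame two-block problems obey a better last-iterate bound.

# Appendix

Appendix A collects preliminaries. Appendices B and C prove the results of Section 4, and Appendix D proves those of Section 5. Auxiliary symbols are local to each proof.

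## A Technical Preliminaries and Relevant Lemmas

### A.1 Moreau Envelopes

The function $h_n(\cdot;\mu)$ is convex. Its gradient is $1/\mu$-Lipschitz and bounded by $C_h$. Also, $g=\nabla h_n(x;\mu)$ if and only if $g\in\partial h_n(x-\mu g)$ (Beck, 2017, Chapter 6). For $0<\mu'\le\mu$,
$$
0\le h_n(x;\mu')-h_n(x;\mu)\le\tfrac12C_h^2(\mu-\mu'),\qquad\|\nabla h_n(x;\mu')-\nabla h_n(x;\mu)\|\le C_h(\mu/\mu'-1). \tag{A.1}
$$
The first bound follows from $\partial_\mu h_n(x;\mu)=-\frac12\|g\|^2$, and extends to $\mu'=0$ with $h_n(\cdot;0)=h_n$. The second follows from $g=\nabla h_n(x-(\mu-\mu')g;\mu')$.

### A.2 O-minimality

We use three standard facts (van den Dries, 1998).

- Definable families of nonempty sets admit definable selections.
- A definable function of one variable is piecewise $C^1$ and monotone. In particular, it has a limit at infinity, possibly infinite.
- In a definable family, the number of such pieces is uniformly bounded, as is the number of components of a subset of $\mathbb R$.

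Consequently, the variation of a bounded definable function of one variable and the measure of a definable subset of $\mathbb R$ depend definably on parameters.

Every o-minimal structure on the real field has an o-minimal expansion containing $\exp$ (Speissegger, 1999). We may therefore assume that $s\mapsto s^p$ is definable.

The next lemma is a parametric form of the talweg argument of Kurdyka (1998) and Daniilidis & Drusvyatskiy (2017).

**Lemma A.1.** *Let $X$ be a nonempty bounded definable set. Let $g(x,r,s)$ be bounded, definable and $1$-Lipschitz in $x\in X$, where $r\in\mathbb R$ and $s$ is a parameter. There is a bounded definable $\varphi(r,s)$, nondecreasing in $r$, such that*
$$
|g(x,r,s)-g(x,r',s)|\le|\varphi(r,s)-\varphi(r',s)|\quad\text{for all }x,r,r',s .
$$

*Proof.* We suppress $s$. All choices are definable in $s$, and all bounds are uniform in $s$. Put
$$
D(x,r)=\limsup_{r'\to r}\frac{|g(x,r')-g(x,r)|}{|r'-r|},\qquad\Lambda(r)=\sup_{x\in X}D(x,r).
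$$
For a definable selection $x(r)\in X$, let $\gamma(r)=(x(r),g(x(r),r))$. Let $v(r)$ be the sum of the variations of the coordinates of $\gamma$ on $(-\infty,r]$. The Lipschitz property gives
$$
|g(x(r),r')-g(x(r),r)|\le\|\gamma(r')-\gamma(r)\|_1 .
$$
Hence $D(x(r),r)\le v'(r)$ wherever $\gamma$ is $C^1$.

First select $x(r)$, definably in an extra parameter $M$, with $D(x(r),r)\ge\min\{\Lambda(r)/2,M\}$. The functions $v$ are bounded uniformly in $M$. So $\{\Lambda=\infty\}$ has measure at most $C/M$ for every $M$, and is therefore finite.

Now select $x(r)$ with $D(x(r),r)\ge\Lambda(r)/2$ wherever $\Lambda(r)<\infty$. Outside a definable finite set $Z$ of bounded size, $v$ is $C^1$ and $\Lambda\le2v'$. Set
$$
\varphi(r)=2v(r)+2\sup|g|\cdot\big(\#(Z\cap(-\infty,r))+\#(Z\cap(-\infty,r])\big).
$$
If $[r,r']$ avoids $Z$, the claim follows from the bound $D(x,\cdot)\le2v'$. Otherwise it follows from the counting term. ∎

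## B Proofs for Section 4.1

Write $\Delta_i^t=x_i^t-x_i^{t-1}$. Note that $\beta_{t+1}/\beta_t=1+O(1/t)$.

### B.1 Proof of Lemma 4.1

Put $s_i^t=-g_i^{t-1}-\vartheta_i\mathsf L_i^{t-1}\Delta_i^t$. For $i<n$, global optimality in S1 gives
$$
h_i(y)\ge h_i(x_i^t)+\langle s_i^t,y-x_i^t\rangle-C\beta_t\|y-x_i^t\|^2\quad\text{for all }y. \tag{B.1}
$$
For $i=n$ it gives $s_n^t=\nabla h_n(x_n^t;\mu_{t-1})$. Thus $s_i^t\in\partial h_i(\hat x_i^t)$ for every $i$.

The constraint residual appearing in $g_i^{t-1}$ equals $r^t-\sum_{j\ge i}A_j\Delta_j^t$. Together with S2, this yields
$$
\|s_i^t+\nabla f_i(x_i^t)+A_i^{\mathsf T}z^t\|\le C\beta_td_t . \tag{B.2}
$$
For $i=n$, the first two vectors are bounded and $A_n^{\mathsf T}$ is injective. This bounds $z^t$. The bound on $\mathrm{Crit}_t$ follows from (B.2) and $\|\hat x^t-x^t\|\le C_h\mu_{t-1}$. ∎

### B.2 Proof of Lemma 4.2

The descent lemma, optimality in S1, convexity of $h_n^t$, and S2 give
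$$
\frac{\mathcal L_t(x^{t+1},z^{t+1})-\mathcal L_t(x^t,z^t)}{\beta_t}\le-\frac{\theta_1-1}2\sum_{i<n}\|A_i\|^2\|\Delta_i^{t+1}\|^2-(\theta_2-\tfrac12)\overline\lambda\|\Delta_n^{t+1}\|^2+\sigma\|r^{t+1}\|^2. \tag{B.3}
$$
It remains to absorb the last term. Let
$$
Q_t=\theta_2\mathsf L_n^tI/\beta_t-A_n^{\mathsf T}A_n,\qquad a^{t+1}=A_n^{\mathsf T}r^{t+1}+Q_t\Delta_n^{t+1}.
$$
Then $\|Q_t\|\to q\overline\lambda$, and last-block optimality reads
$$
s_n^{t+1}+\nabla f_n(x_n^t)+A_n^{\mathsf T}z^t+\beta_ta^{t+1}=0 .
$$
Subtracting the same identity at the preceding index gives
$$
\beta_ta^{t+1}=\beta_{t-1}\big[(1-\sigma)a^t+\sigma Q_{t-1}\Delta_n^t\big]-(s_n^{t+1}-s_n^t)-\big(\nabla f_n(x_n^t)-\nabla f_n(x_n^{t-1})\big).
$$
Fix $\varepsilon>0$. Set $q_1=q\overline\lambda+\varepsilon$, $\Gamma=(\sigma q_1+\delta\overline\lambda+\varepsilon)/\varsigma$ and $\alpha_t=\|a^t\|/\Gamma$. By (A.1), for large $t$,
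$$
\alpha_{t+1}\le|1-\sigma|\alpha_t+\frac{\sigma q_1}\Gamma\|\Delta_n^t\|+\frac{\delta\overline\lambda}\Gamma\|\Delta_n^{t+1}\|+\frac\varepsilon\Gamma\cdot Ce_t .
$$
The four weights sum to one. With $S_t=|1-\sigma|\alpha_t^2+(\sigma q_1/\Gamma)\|\Delta_n^t\|^2$, convexity of the square gives
$$
\varsigma\alpha_{t+1}^2\le S_t-S_{t+1}+\varsigma\|\Delta_n^{t+1}\|^2+Ce_t^2 .
$$
Also $\sqrt{\underline\lambda}\,\|r^{t+1}\|\le\Gamma\alpha_{t+1}+q_1\|\Delta_n^{t+1}\|$. By Cauchy–Schwarz,
$$
\underline\lambda\|r^{t+1}\|^2\le(\Gamma+q_1)^2\|\Delta_n^{t+1}\|^2+\frac{\Gamma(\Gamma+q_1)}\varsigma(S_t-S_{t+1})+Ce_t^2 . \tag{B.4}
$$
By (3), we can choose $\varepsilon$ small and $\sigma'>\sigma$ with $\sigma'(\Gamma+q_1)^2/\underline\lambda<(\theta_2-\frac12)\overline\lambda$. Multiply (B.4) by $\sigma'/\underline\lambda$ and add it to (B.3). The lemma follows, with $R_t$ a constant multiple of $S_t$. ∎

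### B.3 Proof of Lemma 4.3

Let $\Theta_t=\mathcal L_t(x^t,z^t)+\beta_tR_t+\frac12C_h^2\mu_t$. Raising the penalty costs
$$
(\beta_{t+1}-\beta_t)(\tfrac12\|r^{t+1}\|^2+R_{t+1})=o(\beta_t)\,d_{t+1}^2 .
$$
Lemma 4.2 and (A.1) therefore give, for large $t$,
$$
\Theta_{t+1}+c\beta_td_{t+1}^2\le\Theta_t+Ct^{-2},\qquad\Theta_t\ge F(x^t)+\langle z^t,r^t\rangle .
$$
So $\Theta_t$ has a limit in $[-\infty,\infty)$. By S2,
$$
2\sigma\langle z^t,r^t\rangle\ge\|z^t\|^2/\beta_t-\|z^{t-1}\|^2/\beta_{t-1}.
$$
The partial sums of $\langle z^t,r^t\rangle$ are thus bounded below, which rules out the limit $-\infty$. Hence $\sum_t\beta_td_t^2<\infty$.

Lemma 4.1 now gives the two $o(t^{p/2})$ bounds and $\langle z^t,r^t\rangle\to0$. Therefore $F(x^t)+\|r^t\|$ is bounded, and so is $x^t$. ∎

**Remark B.1.** Suppose that $\beta_t$ is constant, all $f_i$ and all $h_i$ with $i<n$ vanish, and $h_n^t$ is replaced by a fixed nonnegative quadratic with $1/\mu$-Lipschitz gradient. The proof of $\sum_td_t^2<\infty$ still applies, with the terms involving $C_h$ deleted.

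## C Proofs for Sections 4.2 and 4.3

### C.1 Proof of Theorem 4.4

Put $\ell_t=\|w^{t+1}-w^t\|$, and let $\mathcal B$ be a closed ball containing the sequence. Throughout, $t$ is a large integer.

**Step 1: an envelope.** Let $E(x,s)=\inf_y\{\Phi_s(y)+2c_2\|y-x\|^2\}$ where this is finite, and $E(x,s)=0$ elsewhere. This function is definable. Using (4) and $\|y-w^t\|^2\le\frac32\|y-x\|^2+3\|x-w^t\|^2$, we get
$$
\Phi_t(y)+2c_2\|y-x\|^2\ge\Phi_t(w^{t+1})+c_1\ell_t^2-e(t)^2-3c_2\|x-w^t\|^2+\tfrac{c_2}2\|y-x\|^2 . \tag{C.1}
$$
So the infimum is finite at $s=t$, and
$$
E(x,t)-E(w^{t+1},t)\ge c_1\ell_t^2-e(t)^2-3c_2\|x-w^t\|^2 . \tag{C.2}
$$
Now let $\|x-w^t\|\le\rho$, and compare (C.1) with the choice $y=w^{t+1}$. The infimum can be restricted to $\|y-w^t\|\le C(\rho+\ell_t+e(t))$. Therefore
$$
E(\cdot,t)\text{ is }C(\rho+\ell_t+e(t))\text{-Lipschitz on }\{x:\|x-w^t\|\le\rho\}. \tag{C.3}
$$

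**Step 2: reparametrizing the levels.** Apply Lemma A.1 on $\mathcal B$ to
$$
g(x,r,s)=\min\big\{1,\operatorname{dist}(x,\{y\in\mathcal B:E(y,s)\le r\})\big\},
$$
and call the result $\varphi_0$. Primes on functions denote derivatives in $r$.

Suppose that $E(\cdot,s)$ is $L$-Lipschitz near $x\in\mathcal B$, and let $r=E(x,s)$. Then $g(x,r,s)=0$, while $g(x,r-h,s)\ge h/L$ for small $h>0$. Hence
$$
\varphi_0'(r,s)\ge1/L\quad\text{if this derivative exists.} \tag{C.4}
$$

Let $N(s)$ be the set of $r$ at which $\varphi_0'(r,s)$ fails to exist or is at least $s$. It has measure $O(1/s)$ and boundedly many components. So $N^+(s)=N(s)+[-1/s,1/s]$ also has measure $O(1/s)$. The function
$$
\varphi(r,s)=\varphi_0(r,s)+s\cdot\operatorname{meas}\big(N^+(s)\cap(-\infty,r]\big)
$$
is thus bounded, definable and nondecreasing in $r$. It satisfies $\varphi'\ge s$ almost everywhere on $N^+(s)$.

**Step 3: transport in time.** Let $V(x,s)=\varphi(E(x,s),s)$ for $x\in\mathcal B$. The graphs of $V(\cdot,s)$ lie in a fixed bounded set. Apply Lemma A.1 to the distance from these graphs, with $s$ in the role of $r$. We obtain a bounded nondecreasing definable $\Psi$ whose increments bound their Hausdorff distances. Put
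$$
\psi(s)=\Psi(s)-\Psi(s-1)+e(s)+s^{-2}.
$$
There are points $y^t\in\mathcal B$ with
$$
\|y^t-w^t\|\le\psi(t),\qquad|V(y^t,t)-V(w^t,t-1)|\le\psi(t). \tag{C.5}
$$
Moreover $\sum_t\psi(t)<\infty$. The definable function $s\psi(s)$ has a limit, which must therefore be zero.

**Step 4: a potential with capped slope.** Define
$$
W(r,s)=\int_{-\infty}^r\min\{\varphi'(u,s),1/\psi(s)\}\,du .
$$
This function is bounded. It is definable, being a sum of boundedly many increments of $\varphi(\cdot,s)$ and of $u/\psi(s)$ over definable open intervals.

Since $|W(r,s)-W(\tilde r,s)|\le|\varphi(r,s)-\varphi(\tilde r,s)|$, the function
$$
\omega(v,s)=\inf_r\{W(r,s)+|v-\varphi(r,s)|\}
$$
satisfies $\omega(\varphi(r,s),s)=W(r,s)$. It is definable and $1$-Lipschitz in $v$. By Lemma A.1, $\sum_t\sup_v|\omega(v,t)-\omega(v,t-1)|<\infty$, where $v$ ranges over a bounded interval containing the values of $\varphi$.

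Set $r_t=E(w^{t+1},t)$, $\tilde r_t=E(y^t,t)$ and $U_t=W(r_t,t)$. By (C.5), there is a summable sequence $\varepsilon_t\ge\psi(t)$ with
$$
|W(\tilde r_t,t)-U_{t-1}|\le\varepsilon_t . \tag{C.6}
$$

**Step 5: finite length.** By (C.2),
$$
\tilde r_t-r_t\ge c_1\ell_t^2-(1+3c_2)\psi(t)^2 .
$$
Choose $K\ge1$ with $c_1K^2\ge2(1+3c_2)$. Call step $t$ *long* if $\ell_t\ge K\psi(t)$, and *short* otherwise.

For a long step, $\tilde r_t-r_t\ge c_1\ell_t^2/2$. By (C.3), $E(\cdot,t)$ is $C\ell_t$-Lipschitz near the segment $[w^{t+1},y^t]\subset\mathcal B$. It takes every value of $[r_t,\tilde r_t]$ on that segment. By (C.4), $W'\ge c/\ell_t$ almost everywhere on this interval. Thus $W(\tilde r_t,t)-U_t\ge c\ell_t$.

For a short step, $W'\le1/\psi(t)$ gives $W(\tilde r_t,t)-U_t\ge-C\psi(t)$.

In both cases, (C.6) yields
$$
c\,\ell_t\le U_{t-1}-U_t+C\varepsilon_t . \tag{C.7}
$$
Since $U_t$ is bounded, $\sum_t\ell_t<\infty$ and $U_t$ converges to some $U_\infty$.

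**Step 6: the levels are trapped in a window of width $2/t$.** By summability, $\liminf_t t(\ell_t+\psi(t))=0$. By (C.3) with $\rho=\ell_t+\psi(t)$, the function $E(\cdot,t)$ is $1/t$-Lipschitz near $w^{t+1}$ for infinitely many $t$. For those $t$, (C.4) gives $r_t\in N(t)$.

The definable function
$$
s\mapsto\min\{1,\operatorname{dist}(U_\infty,W(N(s),s))\}
$$
therefore has lower limit zero, and hence limit zero. So for *every* large $t$ there is $\bar r_t\in N(t)$ with $|W(\bar r_t,t)-U_\infty|<1/4$.

On $I_t=[\bar r_t-1/t,\bar r_t+1/t]$ we have $W'\ge t$ almost everywhere, because $1/\psi(t)\ge t$. The values of $W(\cdot,t)$ at the two endpoints thus differ from its value at $\bar r_t$ by at least one. Both $W(r_t,t)$ and $W(\tilde r_t,t)$ tend to $U_\infty$. By monotonicity, $r_t,\tilde r_t\in I_t$ for large $t$.

**Step 7: the weighted estimate.** For a long step, Step 6 gives
$$
\tfrac12c_1t\ell_t^2\le t(\tilde r_t-r_t)\le W(\tilde r_t,t)-U_t\le U_{t-1}-U_t+\varepsilon_t .
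$$
For a short step, $t\ell_t^2\le K^2\psi(t)$, and the right side of (C.7) is nonnegative. Hence $c\,t\ell_t^2\le U_{t-1}-U_t+C\varepsilon_t$ in both cases. Summing completes the proof. ∎

### C.2 Proof of Theorem 4.5

With $c$ from Lemma 4.2, put $\tau_t=(R_t+cd_t^2/2)^{1/2}\le Cd_t$. Define
$$
u^t=z^t/\beta_t,\qquad w^t=(x^t,u^t,\tau_t),\qquad\Phi_s(x,u,\tau)=\beta_s^{-1}\mathcal L_s(x,\beta_su)+\tau^2 .
$$
The function $\Phi$ is definable. The sequence $w^t$ is bounded by Lemmas 4.1 and 4.3. We verify (4).

By Lemma 4.1,
$$
\|u^{t+1}-z^{t+1}/\beta_t\|\le C(e_t+d_{t+1}/t). \tag{C.8}
$$
Since $z^{t+1}/\beta_t-u^t=\sigma r^{t+1}$, for large $t$ we obtain
$$
\|w^{t+1}-w^t\|\le C(d_t+d_{t+1}+e_t),\qquad d_{t+1}\le C(\|w^{t+1}-w^t\|+e_t). \tag{C.9}
$$
Replacing $z^{t+1}/\beta_t$ by $u^{t+1}$ changes $\Phi_t$ by at most $d_{t+1}$ times the bound in (C.8). Lemma 4.2 and Young's inequality then give
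$$
\Phi_t(w^{t+1})+c(d_t^2+d_{t+1}^2)\le\Phi_t(w^t)+Ce_t^2 . \tag{C.10}
$$

Write $\Phi_t=\beta_t^{-1}\sum_{i<n}h_i+S_t$. The gradient of $S_t$ is Lipschitz uniformly in $t$, since $1/(\mu_t\beta_t)=\delta\overline\lambda$. By (B.2) and (A.1), its components at $w^t$ are:

- $-s_i^t/\beta_t+O(d_t)$ in $x_i$, for $i<n$;
- $O(d_t+e_t)$ in $x_n$;
- $r^t$ in $u$, and $2\tau_t$ in $\tau$.

Combining this with (B.1), for all $y$,
$$
\Phi_t(w^t)\le\Phi_t(y)+C(d_t+e_t)\|y-w^t\|+C\|y-w^t\|^2 .
$$
Insert this in (C.10), and apply Young's inequality and (C.9). The result is (4) with $e(s)=C/(s\beta_s)$, which is definable and summable.

Theorem 4.4 and (C.9) prove (a). In particular $d_t=o(t^{-1/2})$, so Lemma 4.1 proves (b) and (c). Kronecker's lemma gives $\sum_{t\le T}\beta_td_t=o(\beta_T)$, which proves (d). For (e), we have $\beta_td_t\to0$ and $\hat x^t\to x^\star$, so we can pass to the limit in (B.2). ∎

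## D Proofs for Section 5

We use two elementary facts. First, $\beta_k/\beta_t\le1+k-t$ for $k\ge t$. Second, suppose that matrices $B_t$ converge to a matrix of spectral radius less than one. Then $\|B_{t-1}\cdots B_j\|\le C\zeta^{t-j}$ for some $\zeta\in(0,1)$. To see this, use a norm in which the limit is a contraction.

### D.1 A Constraint That Detects Jumps

**Lemma D.1.** *Let $A_n=I$, $f_n=0$ and $L_n=0$. Suppose one constraint row has residual $r=y+v$, where $y$ comes from the first block and $v$ is a last-block coordinate on which $h_n$ does not depend. Let $z$ be its multiplier, put $u^t=z^t/\beta_t$, and assume $r^0=z^0=0$. Then $\mathrm{Crit}_t\ge|z^t|$, and for $t\ge1$,*
$$
|r^t|+|u^t|\le C\sum_{j<t}\zeta^{t-j}|y^{j+1}-y^j|,\qquad\beta_t|y^{t+1}-y^t|\le C\max_{|j-t|\le1}|z^j| .
$$
*The constants $C$ and $\zeta\in(0,1)$ depend only on $\theta_2,\sigma,p,\xi$.*

*Proof.* The $v$-component of the last-block residual in (2) is $z^t$. The updates give
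$$
r^{t+1}=(1-\theta_2^{-1})(r^t+y^{t+1}-y^t)-\theta_2^{-1}u^t,\qquad u^{t+1}=\frac{\beta_t}{\beta_{t+1}}(u^t+\sigma r^{t+1}). \tag{D.1}
$$
The limiting homogeneous matrix has determinant $1-1/\theta_2\in(0,1)$. Its characteristic polynomial equals $\sigma/\theta_2>0$ at $1$, and $4-(2+\sigma)/\theta_2>0$ at $-1$. Its spectral radius is therefore less than one, which proves the first bound.

For the second, solve the first equation of (D.1) for $y^{t+1}-y^t$, and use $\sigma\beta_{j-1}r^j=z^j-z^{j-1}$. ∎

### D.2 Proof of Theorem 5.1

**Step 1: the instance.** For an even integer $N\ge4$, put
$$
\nu=\frac{1-p}{N-2},\qquad M=\Big\lceil2+\frac N{2(1-p)}\Big\rceil .
$$
Choose $N$ so large that $\nu\le p$ and $M\nu<\frac12+\eta$.

Identify $\mathbb C$ with $\mathbb R^2$. The three blocks are $(x,y)\in\mathbb C\times\mathbb R$, $w\in\mathbb C$, and $(v,v_4)\in\mathbb C^3\times\mathbb R$. With $\mathbf a=(1,1,1)^{\mathsf T}$ and $\mathbf c=(-1,\mathrm i,0)^{\mathsf T}$, the constraints are
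$$
r\triangleq\mathbf ax+\mathbf cw+v=0,\qquad r_4\triangleq y+v_4=0 .
$$
Thus $\|A_1\|^2=3$, $\|A_2\|^2=2$ and $A_3=I$. Take $h_2=0$ and $h_3=|v_1|+|v_3|$. Define $h_1$ on two sheets by
$$
h_1(x,\pm|x|^M)=|x|^N/N-|x|\pm|x|^N\operatorname{Re}x\qquad(|x|\le1),
$$
and let $h_1=+\infty$ elsewhere. The instance is semialgebraic and satisfies Assumptions 1.1–1.3.

Multiplying the objective, $z^0$ and $\beta_0$ by the same constant leaves the primal iterates unchanged. So it suffices to treat $\beta_0=\varepsilon^{-2}$ for one small $\varepsilon$ of our choice. In Steps 2–4, constants do not depend on $\varepsilon$.

**Step 2: a linear model.** Keep the first three rows and write $u=z/\beta_t$. Replace $h_1$ by zero and $h_3^t/\beta_t$ by $\delta|v_1|^2/2$. With $\Delta$ denoting the increment from $t$ to $t+1$, the iteration becomes
$$
\begin{aligned}
0&=3\theta_1\Delta x+\mathbf a^*(u^t+r^t),\\
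0&=2\theta_1\Delta w+\mathbf c^*(u^t+r^t+\mathbf a\Delta x),\\
0&=\theta_2\Delta v+u^t+r^t+\mathbf a\Delta x+\mathbf c\Delta w+\delta v_1^{t+1}\mathbf e_1,\\
u^{t+1}&=(\beta_t/\beta_{t+1})(u^t+\sigma r^{t+1}).
\end{aligned}\tag{D.2}
$$
Write this as $X^{t+1}=B_tX^t$, where $X=(x,w,v,u)\in\mathbb C^8$. The matrices $B_t$ do not depend on $\beta_0$, and they converge to a matrix $B$.

Let $v_\star=-(\mathbf a+\mathbf c)=(0,-1-\mathrm i,-1)^{\mathsf T}$ and $X_\star=(1,1,v_\star,0)$. Every $B_t$ fixes $X_\star$. A fixed point of $B$ has $r=0$, $u=-\delta v_1\mathbf e_1$ and $\mathbf a^*u=0$. It is therefore a multiple of $X_\star$.

Add the first two equations of (D.2) to $v_\star^*$ times the third. The terms in $u^t+r^t$ cancel, so every $B_t$ preserves
$$
\pi(X)=(3\theta_1-3)x+(2\theta_1-1-\mathrm i)w+\theta_2v_\star^*v .
$$
The key quantity is
$$
\gamma\triangleq\pi(X_\star)=5\theta_1+3\theta_2-4-\mathrm i .
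$$
Both the real and the imaginary part of $1/\gamma$ are at least $|\gamma|^{-2}$.

By Remark B.1, $(B-I)B^tX\to0$ for every $X$. So all eigenvalues of $B$ other than $1$ lie in the open unit disc. The invariant space $\ker\pi$ contains no nonzero fixed vector. Hence, for some $\zeta\in(0,1)$,
$$
\|B_{t-1}\cdots B_jY\|\le C\zeta^{t-j}\|Y\|\qquad(Y\in\ker\pi). \tag{D.3}
$$

**Step 3: the induction hypothesis.** Start the actual algorithm at
$$
(x^0,w^0,v^0)=\varepsilon(1,1,v_\star),\qquad y^0=-v_4^0=\varepsilon^M,\qquad z^0=(0,0,1,0).
$$
The functional $\pi$ involves only primal variables. Write $\operatorname{sgn}m=m/|m|$, and put
$$
m_t=\pi(x^t,w^t,v^t)/\gamma,\quad\rho_t=|m_t|,\quad\omega_t=\operatorname{sgn}m_t,\quad\alpha_t=\rho_t^{N-1}/\beta_t,\quad\tau_t=\alpha_t/\rho_t .
$$
In the state $X^t$ we now use the shifted multiplier $u^t=((z_1^t,z_2^t,z_3^t)^{\mathsf T}-\omega_t\mathbf e_3)/\beta_t$. Write $X^t=m_tX_\star+Y^t$ with $Y^t\in\ker\pi$. Then $Y^0=0$, and $u^t$ and $r^t$ are $O(\|Y^t\|)$.

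We claim that, for a suitable $K\ge1$ and all small $\varepsilon$, the following holds for every $j$:
$$
\|Y^j\|\le K\alpha_j,\qquad\Big|\log\frac{m_{j+1}}{m_j}+\frac{\tau_j}\gamma\Big|\le\frac{\tau_j}{2|\gamma|^2}. \tag{D.4}
$$
Assume the first inequality for $j\le t$ and the second for $j<t$. The constants below do not depend on $K$, provided $K\varepsilon$ is small.

The radii decrease from $\rho_0=\varepsilon$, with $\log(\rho_j/\rho_{j+1})\asymp\tau_j\le\varepsilon$. Thus $\rho_{j+1}^{2-N}-\rho_j^{2-N}\asymp1/\beta_j$, and
$$
\rho_t^{2-N}\asymp\varepsilon^{2-N}+\varepsilon^2t^{1-p}. \tag{D.5}
$$
It follows that $\rho_t\ge c\varepsilon(1+t)^{-\nu}$ and $(1+t)^{1-p}\le C\rho_t^{-N}$. The latter gives $\beta_t\le C\rho_t^{-2-Np/(1-p)}$. By our choice of $N$ and $M$,
$$
\frac1{\beta_t\rho_t}\le C\varepsilon,\qquad\beta_t\rho_t^{2M}\le C\rho_t^{N+2}. \tag{D.6}
$$
Also $|y^j|\le C\rho_j^M$ for $j\le t$, and $\rho_j\le e^{C\varepsilon(t-j)}\rho_t$. Lemma D.1 therefore gives
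$$
G\triangleq z_4^t/\beta_t+r_4^t=O(\rho_t^M).
$$

**Step 4: closing the induction.** After division by $\beta_t$, the first subproblem minimizes
$$
h_1(x,y)/\beta_t+\langle g,x-x^t\rangle+\tfrac32\theta_1|x-x^t|^2+H(y),\qquad H(y)=G(y-y^t)+\tfrac32\theta_1(y-y^t)^2,
$$
where $g=\mathbf a^*(u^t+r^t)+\omega_t/\beta_t=O(1/\beta_t)$.

Compare a minimizer with the point above $x^t$ on the same sheet. On each sheet, $h_1$ is Lipschitz in $x$. Moreover $H\ge-C\rho_t^{2M}$ everywhere, and $H\le C\rho_t^{2M}$ at the comparison point. Hence
$$
|\Delta x|\le C(1/\beta_t+\rho_t^M),\qquad x^{t+1}=m_t+O(\varepsilon\rho_t).
$$
So $x^{t+1}$ is a nonzero interior point of the disc. Stationarity on its sheet gives the first equation of (D.2), with the additional term
$$
P_1=\frac{|x|^{N-2}x+\omega_t-\operatorname{sgn}x\pm\nabla(|x|^N\operatorname{Re}x)}{\beta_t}\pm H'(y^{t+1})\nabla|x|^M\qquad\text{at }x=x^{t+1}.
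$$
By (D.6),
$$
P_1=\alpha_t\omega_t+O(\varepsilon\alpha_t)+O(\varepsilon|x^{t+1}-m_t|).
$$
The equation itself gives $|x^{t+1}-m_t|\le C(\|Y^t\|+|P_1|)$. Absorbing the last term, we obtain
$$
P_1=\alpha_t\omega_t+O(K\varepsilon\alpha_t).
$$

The second equation of (D.2) is unchanged. The third subproblem is separable and strictly convex, so we treat its coordinates in turn.

- For $v_1$, the solution of the linear equation is $O(K\alpha_t)$, which is below $\mu_t$. The envelope is quadratic there, so this is the true solution.
- For $v_2$, the equation is unchanged.
- For $v_3$, we have $v_3^{t+1}=-m_t+O(1/\beta_t)$. Thus $|v_3^{t+1}|>\mu_t$ by (D.6), and the equation gains the term $P_2=(\omega_t+\operatorname{sgn}v_3^{t+1})/\beta_t$.

As before,
$$
|P_2|\le C\varepsilon|v_3^{t+1}+m_t|\le C\varepsilon(\|Y^t\|+|P_1|+|P_2|),
$$
so $P_2=O(K\varepsilon\alpha_t)$. The combination of equations that defined $\pi$ now gives
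$$
\gamma(m_{t+1}-m_t)=-P_1+P_2=-\alpha_t\omega_t+O(K\varepsilon\alpha_t).
$$
This proves the second part of (D.4) for $j=t$.

The last equation of (D.2) gains the term $(\omega_t-\omega_{t+1})\mathbf e_3/\beta_{t+1}=O(\varepsilon\alpha_t)$. Thus $Y^{j+1}=B_jY^j+O(\alpha_j)$ for $j\le t$, with errors in $\ker\pi$. We have
$$
\alpha_j/\alpha_{t+1}\le(t+2-j)e^{C\varepsilon(t+1-j)} .
$$
For small $\varepsilon$, (D.3) therefore yields $\|Y^{t+1}\|\le C_0\alpha_{t+1}$, where $C_0$ is independent of $K$ and $\varepsilon$. Take $K=\max\{1,C_0\}$, and then fix $\varepsilon$ small. This proves (D.4).

**Step 5: conclusions.** By (D.5), $\rho_t\asymp t^{-\nu}$. Together with (D.4) and Lemma D.1, this shows that all primal blocks tend to zero.

We have $\tau_t\asymp1/t$. By (D.4), the argument of $m_t$ decreases by an amount $\asymp\tau_t$ at each step. So $\omega_t$ accumulates on the whole unit circle. Since $z_3^t=\omega_t+O(\rho_t^{N-1})$, part (c) follows.

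Forming $\hat x^{t+1}$ moves $v_3^{t+1}$ by exactly $\mu_t$, whereas $r^{t+1}=O(\alpha_t)=o(\mu_t)$. This proves (b).

Finally, let $t$ be large with $|\operatorname{Re}\omega_t|\ge1/2$, and compare the two sheets above $x^{t+1}$. Their values of $h_1/\beta_t$ differ by at least $c\rho_t^{N+1}/\beta_t$. Their values of $H$ differ by at most $C\rho_t^{2M}\le C\rho_t^{N+2}/\beta_t$. Thus $y^{t+1}$ has the sign of $-\operatorname{Re}\omega_t$.

It follows that $y^t$ changes sign infinitely often. At each change, $|y^{t+1}-y^t|\ge c\,t^{-M\nu}$. By Lemma D.1,
$$
\mathrm{Crit}_t\ge|z_4^t|\ge c\,t^{p-M\nu}\quad\text{for infinitely many }t.
$$
Since $M\nu<\frac12+\eta$, part (a) follows. ∎

### D.3 Proof of Theorem 5.3

Take blocks $(y,y')\in\mathbb R^2$ and $v\in\mathbb R$, the constraint $y+Ky'+v=0$, and $h_2=0$. Start from the origin with $z^0=0$. We set $h_1=+\infty$ for $y'\ne0$, so $K$ only enlarges the proximal weight. The first update minimizes
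$$
J_t(y)=h_1(y)+g_t(y-y^t)+\tfrac12b_t(y-y^t)^2,\qquad g_t=z^t+\beta_tr^t,\quad b_t=\theta_1(1+K^2)\beta_t .
$$
We prescribe a trajectory and then construct an $h_1$ that produces it.

**Step 1: the trajectory.** Choose integers $2\le T_1<T_2<\cdots$ with $\epsilon_t\le4^{-j}$ for $t\ge T_j-1$. With $\zeta$ from Lemma D.1 and a small $\eta\in(0,1)$, put $y^{t+1}-y^t=\ell_t=a_t+s_t$, where
$$
a_t=(t+1)^{-1-p/4},\qquad s_t=\eta\sum_{j:\,T_j\le t}2^{-j}\beta_{T_j}^{-1/2}\zeta^{(t-T_j)/2}.
$$
Minkowski's inequality gives $\sum_t\beta_ts_t^2\le C\eta^2$. Both $\sum_t\ell_t$ and $\sum_t\beta_t\ell_t^2$ are finite.

Define $r^t$ and $z^t$ by (D.1). For $j<t$ we have $a_j\le(t-j)^2a_{t-1}$ and $s_j\le\zeta^{-(t-1-j)/2}s_{t-1}$. Also $\ell_{t-1}\le C\ell_t$. Lemma D.1 gives $|g_t|\le C\beta_t\min\{\ell_{t-1},\ell_t\}$, with $C$ independent of $K$ and $\eta$. Fix $K$ so large that
$$
|g_t|\le\tfrac1{32}b_t\min\{\ell_{t-1},\ell_t\}\quad(t\ge1).
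$$
Note that $g_0=0$.

**Step 2: the function.** Set $h_1(y^0)=0$ and
$$
h_1(y^t)-h_1(y^{t+1})=\ell_t\big(\tfrac12b_t\ell_t+g_t+\tfrac1{32}b_ta_t\big)>0 .
$$
These decrements are summable. Extend $h_1$ by continuity to $\lim_ty^t$, and by $+\infty$ elsewhere. Assumptions 1.1–1.3 hold.

**Step 3: $y^{t+1}$ is the unique minimizer of $J_t$.** For $k<t$, the inequalities $h_1(y^k)>h_1(y^t)$ and $|g_t|\le\frac12b_t(y^t-y^k)$ give $J_t(y^k)>J_t(y^t)$.

For $k\ge t$, we have $J_t(y^{k+1})-J_t(y^k)=\ell_kI_k$, where
$$
I_k=b_t(y^k-y^t)-\tfrac12(b_k-b_t)\ell_k+g_t-g_k-\tfrac1{32}b_ka_k .
$$
In particular, $I_t<0$.

Let $k>t$ and $D=y^k-y^t$. Then $D\ge\max\{\ell_t,\ell_{k-1},(k-t)a_{k-1}\}$, and $b_k-b_t\le(k-t)b_t$. These bounds give
$$
I_k\ge\tfrac{11}{32}b_tD-\tfrac12(b_k-b_t)s_k-\tfrac1{32}b_ks_{k-1}. \tag{D.7}
$$

Suppose first that $k\le2t+1$. Then $b_k\le3b_t$ and $b_k-b_t\le3b_t(k-t)/k$. For small $\eta$, we also have $s_k\le C\eta\beta_k^{-1/2}\le ka_k/12$. So (D.7) gives $I_k\ge b_tD/8>0$. Summing over this range,
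$$
J_t(y^{2t+2})-J_t(y^{t+1})\ge\frac{b_t}8\sum_{k=t+1}^{2t+1}(k-t)a_k^2\ge c\,b_t(t+1)^{-p/2}\ge c_0,
$$
where $c_0>0$ is independent of $t$ and $\eta$.

By (D.7) and Cauchy–Schwarz, all later decreases of $J_t$ total at most $\sum_kb_k\ell_k(s_k+s_{k-1})\le C\eta$. This is less than $c_0/2$ for small $\eta$. Hence $y^{t+1}$ is the unique minimizer, and the algorithm follows the prescribed trajectory.

**Step 4: growth.** By Lemma D.1, for each $j$ there is $t$ with $|t-T_j|\le1$ and
$$
\mathrm{Crit}_t\ge|z^t|\ge c\beta_{T_j}\ell_{T_j}\ge c\eta2^{-j}\sqrt{\beta_t}.
$$
For large $j$, this exceeds $4^{-j}\sqrt{\beta_t}\ge\epsilon_t\sqrt{\beta_t}$. ∎
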